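# The Low-Noise Capacity Region of a Weakly Nonlinear Single-Span WDM Fiber Channel with Guard Bands and Generic Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K\ge2$ independent users who share one fiber span governed by the nonlinear Schrödinger equation, with sinc pulses, matched filters and lumped noise of power $\sigma^2$. The channel memory is not truncated, and the signals are not assumed periodic. Let the peak power $\hat P$ satisfy $\hat P^5\le\sigma^2$, and let the dispersion lie outside a set of Hausdorff dimension zero. If the carriers are at least two bandwidths apart, we show that the capacity region under average powers $P_i\le\hat P$ is
$$R_i\le\log^+(P_i/\sigma^2),\qquad R_i+2R_k\le2\log(1/\sigma^2)\quad(i\ne k),$$
to within $o(\log(1/\sigma^2))$ as $\sigma\to0$. For equal powers we obtain the sum capacity to the same accuracy without guard bands. In this power range, the sum capacity stops growing, to leading order, at the nonlinear Shannon limit.

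## I. Introduction

The users of a wavelength division multiplexing (WDM) system occupy disjoint frequency bands, but the Kerr effect couples them through cross-phase modulation (XPM) and four-wave mixing. Chromatic dispersion spreads this coupling over many symbols. If every user launches power $P$ and treats the interference as noise, the usual rate estimate has the form $\log(1+P/(\sigma^2+cP^3))$. Its maximum, $\frac23\log(1/\sigma^2)+O(1)$, is known as the *nonlinear Shannon limit*; see [2], [3], [4].

This limit describes one transmission scheme. Secondini and Forestieri [4] stressed that it had not been shown to bound the capacity. Agrell and Karlsson [5] showed that the rate of one user can be unbounded under suitable assumptions on the others. The upper bounds of Yousefi, Kramer and Kschischang [6], [7] for the nonlinear Schrödinger equation (NLSE) equal the capacity of a linear channel. Smaller bounds are known for one user without dispersion [8], and for a model that replaces the interferers by a Gaussian process [9]. These do not cover users whose codebooks are designed together.

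Such users form an *interference channel*. Taghavi *et al.* [10] studied the gain from joint detection. Ghozlan and Kramer [11] achieved the full pre-log for every user in models without dispersion inside the bands. Our starting point is the work of Ramachandran *et al.* [1], who asked what tradeoff XPM and dispersion force between the rates of two users. They stated an outer bound for a memoryless approximation of the first-order perturbative model. By the inequality of arithmetic and geometric means, its sum-rate constraint follows from its two individual constraints, so it leaves the tradeoff undetermined. Later work [12], [13] treats $K$ users in truncated perturbative models, with outer bounds on the individual rates.

In this paper we determine the tradeoff, to leading order at low noise, for the NLSE itself. We consider one span with lumped noise and peak power $\hat P\le\sigma^{2/5}$. In this range the error of first-order perturbation theory is at most of the order of the noise. The range extends well beyond the conventional optimum $P\asymp\sigma^{2/3}$.

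For every dispersion value outside a set of dimension zero, and with guard bands at least as wide as the signals, the only constraints added by the nonlinearity are $R_i+2R_k\le2\log(1/\sigma^2)$. With or without guard bands, the average rate per user is at most $(\frac23+o(1))\log(1/\sigma^2)$, already for two users. The converse covers all codes, including those that shape, align or decode the interference. To our knowledge, it is the first to show that nonlinearity reduces the leading-order capacity region of this channel.

## II. Channel Model

Time is measured in symbol periods, and logarithms are natural. We write $\log^+=\max(\log,0)$ and $j=\sqrt{-1}$. User $i\in[1:K]$ occupies the band $[f_i-\frac12,f_i+\frac12]$, and the carrier spacing is $\Omega=\min_{i\ne k}|f_i-f_k|\ge1$. A codeword $X_i\in\mathbb C^n$ is sent as
$$x_i(t)=\sum_{l=1}^nX_{i,l}\,\mathrm{sinc}(t-l)\,e^{j2\pi f_i(t-l)}.$$
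Every codeword satisfies the average and peak power constraints
$$\|X_i\|^2\le nP_i,\qquad \sup_t|x_i(t)|^2\le\hat P,\tag{1}$$
where $P_i\le\hat P$. With the loss scaled out, the single-polarization field obeys
$$\frac{\partial q}{\partial z}=-\frac{j\beta_2}{2}\frac{\partial^2q}{\partial t^2}+j\gamma e^{-\alpha z}|q|^2q,\qquad q(0,\cdot)=x\triangleq\sum_ix_i,\tag{2}$$
for $0\le z\le L$ and $t\in\mathbb R$. Here $\gamma>0$, $L>0$ and $\alpha\ge0$.

Let $U_z$ be the dispersion operator, with frequency response $e^{j2\pi^2\beta_2f^2z}$. Let $\Pi_i$ be the ideal filter for band $i$. After dispersion compensation, filtering and sampling, receiver $i$ observes
$$Y_{i,l}=\big(\Pi_iU_{-L}\,q(L,\cdot)\big)(l)+Z_{i,l},\qquad l\in[1:n].\tag{3}$$
The amplifier noise samples $Z_{i,l}$ are independent $\mathcal{CN}(0,\sigma^2)$.

The number of users, the carriers and the fiber parameters are fixed throughout. Constants $C,c>0$ and asymptotic error terms may depend on them, but not on the code.

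The first-order nonlinear term is $F(x)=\Gamma(x,x,x)$, where
$$\Gamma(x,u,v)=j\gamma\int_0^Le^{-\alpha z}\,U_{-z}\big[(U_zx)(U_zu)\overline{U_zv}\big]\,dz.\tag{4}$$
Keeping only $x_i+2\sum_{k\ne i}\Gamma(x_i,x_k,x_k)$ at receiver $i$ gives the XPM model of [14] with its full memory. For two users, this is the model in [1, eqs. (1)–(2)] with sinc pulses.

## III. Capacity Region Bounds

A code consists of $K$ encoders and $K$ decoders. Encoder $i$ maps a message $M_i\in[1:\lceil e^{nR_i}\rceil]$ to a codeword satisfying (1). Decoder $i$ estimates $M_i$ from $Y_i\in\mathbb C^n$. The messages are independent and uniform. A rate tuple is *achievable* if the probability that some decoder errs can be made to vanish as $n\to\infty$. The capacity region $\mathcal C$ is the closure of the set of achievable tuples.

We use the notation
$$\Lambda=\log\frac1{\sigma^2},\qquad \Delta=\log^+\frac{\hat P^5}{\sigma^2},\qquad \delta=\max(\hat P,\sigma^{2/5}),\qquad \lambda=\log\frac1\delta.$$
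Note that $5\lambda=\Lambda-\Delta$.

**Theorem 1 (outer bound).** *Fix $K\ge2$, $\alpha$, $\gamma$, $L$ and the carriers. There is a set $\mathcal E\subset\mathbb R\setminus\{0\}$ of Hausdorff dimension zero with the following property. For $\beta_2\notin\mathcal E$, as $\delta\to0$, every tuple in $\mathcal C$ satisfies*
$$R_i\le\log(1+4P_i/\sigma^2),\tag{5}$$
$$R_i+R_k\le\tfrac43\Lambda+\tfrac23\Delta+o(\lambda)\qquad(i\ne k).\tag{6}$$
*If $\Omega\ge2$, it also satisfies*
$$R_i+2R_k\le2\Lambda+\Delta+o(\lambda)\qquad(i\ne k).\tag{7}$$

*Proof.* See Appendices A–C. ∎

When $\Delta=0$, these bounds can be met by power control.

**Theorem 2 (capacity).** *Let $\hat P^5\le\sigma^2$ and $\beta_2\notin\mathcal E$, and let $\sigma\to0$.*

*(a) Suppose that $\Omega\ge2$, and put*
$$\mathcal R=\big\{R\ge0:\ R_i\le\log^+(P_i/\sigma^2),\ \ R_i+2R_k\le2\Lambda\ \text{ for all } i\ne k\big\}.$$
*If $R\in\mathcal R$, then $((R_i-C)^+)_i\in\mathcal C$. If $R\in\mathcal C$, then $((R_i-o(\Lambda))^+)_i\in\mathcal R$.*

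*(b) For any $\Omega\ge1$ and $P_1=\dots=P_K=P$, the sum capacity is*
$$K\min\big\{\log^+(P/\sigma^2),\ \tfrac23\Lambda\big\}+o(\Lambda).$$

*Proof.* See Appendix D. ∎

The same proofs apply to the XPM model with full memory, under (1). For that model, (7) and Theorem 2(a) hold for every $\Omega\ge1$, because the terms that require guard bands are absent.

The converse splits each signal into a coarse part, which causes interference above the noise, and a fine part, which does not. This follows the analysis of linear interference channels in [15], [16]. The new difficulty is that the codebooks might concentrate on sets where the interference barely depends on the interfering message. We bound the volume of all such sets.

The volume bound is first proved at zero dispersion, in complex variables. A theorem of Berndtsson [18] carries it to other dispersion values, in the spirit of the semicontinuity of singularity exponents [19]. A comparison of real and complex volumes then returns it to the physical channel.

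## IV. Numerical Results

Table I evaluates the theorems for $P_i=\hat P=P$ and $\beta_2\notin\mathcal E$. Its entries are exact limits, as $\sigma\to0$, of the rate per user divided by $\Lambda$. The last row lies outside the range of Theorem 2. There the capacity entry gives the bounds from power back-off and from (6).

**Table I. Normalized rates per user**

| $P$ | Linear channel | Gaussian noise estimate at full power | Sum capacity divided by $K$ |
|---|---|---|---|
| $\sigma$ | $1/2$ | $1/2$ | $1/2$ |
| $\sigma^{2/3}$ | $2/3$ | $2/3$ | $2/3$ |
| $\sigma^{1/2}$ | $3/4$ | $1/2$ | $2/3$ |
| $\sigma^{2/5}$ | $4/5$ | $2/5$ | $2/3$ |
| $\sigma^{1/5}$ | $9/10$ | $1/5$ | between $2/3$ and $5/6$ |

For two users with $\Omega\ge2$ and $P=\sigma^{2/5}$, the normalized capacity region tends to the hexagon with vertices
$$(0,0),\ \ (\tfrac45,0),\ \ (\tfrac45,\tfrac25),\ \ (\tfrac23,\tfrac23),\ \ (\tfrac25,\tfrac45),\ \ (0,\tfrac45).$$
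Starting from the symmetric point, each bit gained by one user costs the other user two bits.

## V. Conclusions

For a weakly nonlinear single-span fiber with generic dispersion, we determined to leading order the capacity region with guard bands and the equal-power sum capacity without them. In this regime, power control with interference treated as noise is optimal to leading order. Our results do not settle fixed or high powers, average power constraints alone, distributed noise, or the full region when $\Omega<2$. We do not know whether the exceptional set of dispersion values is needed.

## Appendix A. Proof of Theorem 1

We use compactly supported cutoffs of Gevrey order two, whose Fourier transforms are bounded by $Ce^{-c\sqrt{|t|}}$. The product of such a cutoff with the frequency response of $U_z$ is again of this class. Hence, on signals with spectrum in a fixed compact set, $U_z$ is convolution with a kernel bounded by $Ce^{-c\sqrt{|t|}}$, uniformly for $|z|\le L$. For such signals,
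$$\|\Gamma(x,u,v)\|_p\le C\|x\|_p\|u\|_\infty\|v\|_\infty,\qquad p\in\{2,\infty\},\tag{8}$$
and the $L^p$ norm may be placed on any of the three arguments.

**Lemma 1.** *For small enough $\hat P$, uniformly in $n$,*
$$\|U_{-L}q(L)-x-F(x)\|_2\le C\hat P^2\|x\|_2.$$
*Moreover, two inputs whose components satisfy (1) have $\|q(L)-q'(L)\|_2\le2\|x-x'\|_2$.*

*Proof.* The modulation space $M^{\infty,1}$ embeds in $L^\infty$ and is a Banach algebra closed under conjugation. The operators $U_z$, $|z|\le L$, are uniformly bounded on it [22], [23]. On signals with spectrum in a fixed compact set, its norm is equivalent to the supremum norm.

For small $\hat P$, the Picard iteration for
$$q(z)=U_zx+j\gamma\int_0^ze^{-\alpha s}U_{z-s}\big(|q(s)|^2q(s)\big)\,ds$$
therefore converges in $M^{\infty,1}\cap L^2$ and gives $\|q(z)\|_\infty\le C\hat P^{1/2}$. On functions with this bound, $q\mapsto|q|^2q$ is $C\hat P$-Lipschitz in $L^2$. This proves the second claim, and also $\|q(z)-U_zx\|_2\le C\hat P\|x\|_2$. Substituting the latter estimate into the integral proves the first claim. ∎

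To prove (5), reveal the other messages to receiver $i$ and subtract the noiseless output for $x_i=0$. By Lemma 1, the remaining signal has energy at most $4nP_i$. Fano's inequality and the Gaussian entropy bound give (5).

For the rest of the converse, divide all signals by $\sqrt\delta$, so that $\|x_i\|_\infty\le1$ and $\|x_i\|_2^2\le n$. Let $F_i\in\mathbb C^n$ consist of the samples of $\Pi_iF(x)$. Lemma 1 and (8) give
$$Y_i=X_i+\delta F_i+\delta^2E_i+Z_i,\qquad \|F_i\|,\ \|E_i\|\le C\sqrt n.\tag{9}$$
Here $E_i$ is a function of the messages, and the noise variance is now $\sigma^2/\delta=\delta^4e^{-\Delta}$.

Let $[\cdot]_\epsilon$ round real and imaginary parts to multiples of $\epsilon$, and write $[\cdot]=[\cdot]_\delta$. By comparing volumes, $[\cdot]_\epsilon$ takes at most $(C(1+A))^{2n}$ values on a ball of radius $A\epsilon\sqrt n$ in $\mathbb C^n$. We use this count repeatedly. Define
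$$h_i=\tfrac1nH([X_i]),\qquad d_i=\tfrac1nH([F_i]\mid M_i).$$
These are the entropy rates of the coarse input of user $i$ and of the interference at its receiver.

Put $V_i=[X_i+\delta F_i]_{\delta^2}$ and $M=(M_1,\dots,M_K)$. Then
$$\begin{aligned}
I(M_i;Y_i)&\le H(V_i)-H(V_i\mid M_i)+I(M;Y_i\mid V_i)\\
&\overset{(a)}\le H(V_i)-H(V_i\mid M_i)+n(\Delta+C)\\
&\overset{(b)}\le n(h_i+2\lambda-d_i+\Delta+C).
\end{aligned}\tag{10}$$
Step (a) applies the Gaussian entropy bound to $Y_i-V_i$. Step (b) uses two facts: $V_i$ lies within $C\delta\sqrt n$ of $[X_i]$, and $(V_i,M_i)$ determines $F_i$ to within $\delta\sqrt n$.

The main estimate says that inputs of large entropy must create interference of large entropy.

**Proposition 1.** *Let $\beta_2\notin\mathcal E$ and $i\ne k$. Let $\kappa=2$, or let $\kappa=1$ and $\Omega\ge2$. As $\delta\to0$, every code of length $n\ge n_0(\delta)$ satisfies*
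$$h_i+2h_k-\kappa d_i\le4\lambda+o(\lambda).\tag{11}$$

For $\kappa=1$, Fano's inequality, (10), (11) and $d_k\ge0$ give
$$R_i+2R_k\le10\lambda+3\Delta+o(\lambda).$$
This is (7), since $5\lambda=\Lambda-\Delta$.

For $\kappa=2$, add (11) to the same inequality with $i$ and $k$ exchanged. This gives $h_i+h_k-\frac23(d_i+d_k)\le\frac83\lambda+o(\lambda)$. By (10) and $d_i,d_k\ge0$,
$$R_i+R_k\le\tfrac{20}3\lambda+2\Delta+o(\lambda),$$
which is (6). ∎

## Appendix B. Proof of Proposition 1

### 1) Local Fourier coefficients

Set
$$m=\lfloor\lambda^{1/4}\rfloor,\quad \delta_m=e^{-m^4},\quad T=m^{20},\quad \eta=m^{-5},\quad G=\eta T,\quad N=T+2G+1,$$
and assume $n\ge T/\eta$. Then $\delta\le\delta_m$, $m^4/\lambda\to1$, $N/T\to1$ and $\log N=o(\lambda)$. A quantity is called *negligible* if it is $O(T^Ce^{-cm^5})$. Such a quantity is $o(\delta)$.

Choose $\varphi$ with spectrum in $[-1,1]$, unit integral and $|\varphi(t)|\le Ce^{-c\sqrt{|t|}}$. Put $\chi(t)=\int_0^T\eta\,\varphi(\eta(t-s))\,ds$. For each frame $[\nu T,(\nu+1)T]\subset[0,n]$ and each user $i$, define
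$$x_i^\nu(t)=\sum_{p\in\mathbb Z}\chi(t+pT-\nu T)\,x_i(t+pT).$$
This auxiliary signal has period $T$ and is bounded by $\|\varphi\|_1$. At points of the frame at distance at least $G$ from its ends, it differs negligibly from $x_i$, because $\eta G=m^{10}$.

Its frequencies lie within $\eta$ of band $i$. They are therefore of the form $a/T$, with $a$ in a fixed set $I_i$ of $N$ consecutive integers satisfying $|a/T-f_i|\le\frac12+2\eta$. We identify $x_i^\nu$ with its vector of Fourier coefficients in $\mathbb C^N$, and put $S_i=([x_i^\nu])_\nu$ and $x^\nu=\sum_ix_i^\nu$.

Call a sampling time *interior* if it lies in a frame at distance at least $4G$ from its ends. All but $O(\eta n)$ sampling times are interior. The variable $S_i$ determines each interior sample of $x_i$ to within $CN\delta$, and the other samples have modulus at most one. Thus, for every user,
$$nh_i\le H(S_i)+Cn(\log N+\eta\lambda)=H(S_i)+o(n\lambda).\tag{12}$$

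Now fix the pair $(i,k)$. Let
$$J=\{d\in I_i:\ |d/T-f_i|\le\tfrac12-7\eta\},$$
so that $|I_i\setminus J|=O(\eta N)$. Let $\Theta$ list, for all frames, the Fourier coefficients of $F(x^\nu)$ with indices in $J$. We claim that
$$H([\Theta]\mid M_i)\le nd_i+o(n\lambda).\tag{13}$$

To see this, smooth an indicator function to obtain a filter $\psi$ with $|\psi(t)|\le Ce^{-c\sqrt{\eta|t|}}$. Choose its frequency response to lie in $[0,1]$, to equal one on $J/T$, and to be supported in the interior of band $i$.

Computing $\psi*F$ involves three successive convolutions, and each kernel has negligible mass outside $[-G,G]$. At an interior time $l$ of frame $\nu$, the value $(\psi*F(x^\nu))(l)$ therefore differs negligibly from
$$(\psi*F(x))(l)=\sum_{l'\in\mathbb Z}\psi(l-l')\,(\Pi_iF(x))(l').$$
The equality is the sampling theorem. This discrete convolution is a contraction on $\ell^2$. Its terms with $l'\notin[1:n]$ have $|l-l'|\ge G$, so together they contribute $o(\delta\sqrt n)$ in $\ell^2$.

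Consequently $[F_i]$ determines the interior samples of all the signals $\psi*F(x^\nu)$, with total error at most $C\delta\sqrt n$. Their other samples are bounded by $C/\eta$, so specifying them to accuracy $\delta$ costs $o(n\lambda)$ nats. The frequency indices of $\psi*F(x^\nu)$ are distinct modulo $T$. A discrete Fourier transform in each frame then recovers $\Theta$ to within $C\delta\sqrt n$. Hence $H([\Theta]\mid[F_i])=o(n\lambda)$, which proves (13).

### 2) Two messages that cause the same interference

Let $M_0$ denote the messages other than $M_i$ and $M_k$.

- If $\kappa=1$, put $W=M_0$ and $\Xi=[\Theta]$.
- If $\kappa=2$, draw an independent copy $M_i^\circ$ of $M_i$, and let $\Theta^\circ$ be computed with $M_i^\circ$ in place of $M_i$. Put $W=(M_0,M_i^\circ)$ and $\Xi=([\Theta],[\Theta^\circ])$.

In both cases $W,M_i,M_k$ are independent and determine $\Xi$. Moreover, $H(\Xi\mid W,M_i)\le\kappa H([\Theta]\mid M_i)$.

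As in the copy construction of [17], let $M_k'$ be a conditionally independent copy of $M_k$ given $(W,M_i,\Xi)$. It produces the same value of $\Xi$. Let $S_k'$ be the corresponding copy of $S_k$. The chain rule, (12) and (13) give
$$\begin{aligned}
H(S_i,S_k,S_k'\mid W)&\ge H(S_i)+H(S_k)+H(S_k\mid W,M_i,\Xi)\\
&\ge H(S_i)+2H(S_k)-H(\Xi\mid W,M_i)\\
&\ge n(h_i+2h_k-\kappa d_i)-o(n\lambda).
\end{aligned}\tag{14}$$
There are at most $n/T$ frames. It therefore suffices to show that, for fixed $W$, the part of $(S_i,S_k,S_k')$ in one frame takes at most $e^{(4+o(1))N\lambda}$ values.

### 3) Counting

For $x\in\mathbb C^{I_i}$ and $u,v\in\mathbb C^{I_k}$, let $\Phi(x,u,v)\in\mathbb C^{I_i}$ consist of the Fourier coefficients of $\Gamma(x,u,v)+\Gamma(x,v,u)$ with indices in $I_i$. Appendix C constructs $\mathcal E$ and proves the following bound.

**Proposition 2.** *For $\beta_2\notin\mathcal E$, as $m\to\infty$,*
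$$\mathcal V_m\triangleq\mathrm{vol}\big\{(x,u,v):\ \|(x,u,v)\|_\infty\le1,\ \|\Phi(x,u,v)\|_\infty\le\delta_m\big\}\le\delta_m^{(2-o(1))N}.$$

Fix $W$ and a frame. Write $x,w,w'$ for the periodic signals of $M_i,M_k,M_k'$, and $y$ for the fixed sum of the periodic signals of the other users. Put $u=(w+w')/2$, $v=(w-w')/2$ and $s=x+u+y$. Since $M_k$ and $M_k'$ give the same $[\Theta]$, the coefficients on $J$ of
$$F(s+v)-F(s-v)=4\Gamma(s,v,s)+2\Gamma(s,s,v)+2\Gamma(v,v,v)\tag{15}$$
are $O(\delta)$.

If $\Gamma$ is applied to signals of users $a,b,c$, the result has spectrum within $\frac32+6\eta$ of the center $f_a+f_b-f_c$. It vanishes on $J$ whenever this center is at distance at least two from $f_i$.

The terms of (15) that contain both $x$ and $u$ are $4\Gamma(x,u,v)$, $4\Gamma(x,v,u)$ and $4\Gamma(u,v,x)$. The last has center $2f_k-f_i$ and vanishes on $J$. Thus
$$|4\Phi_d(x,u,v)+A_d(u,v)+B_d(x,v)|\le C\delta,\qquad d\in J,\tag{16}$$
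where $A$ collects the terms with $u$ but without $x$, and $B$ collects the terms without $u$.

We can arrange that $A$ is real-linear in $u$.

- If $\kappa=1$, the terms quadratic in $u$ have center $f_k$. They vanish on $J$ because $\Omega\ge2$.
- If $\kappa=2$, then (16) also holds with $x$ replaced by the fixed signal $x^\circ$ of $M_i^\circ$. Subtracting the two versions replaces $A$ by $-4\Phi(x^\circ,u,v)$, and $B$ by $B(x,v)-B(x^\circ,v)$.

All these expressions are polynomials of degree at most three with coefficients at most $N^C$. Hence (16) holds with right side $\epsilon=N^C\delta$ throughout each rounding cell occupied by $(x,w,w')$. Each cell has volume $\delta^{6N}$. The change of variables to $(x,u,v)$ affects volumes by a factor at most $C^N$.

Partition the union of the occupied cells according to the values $[4\Phi_d]$, $d\in I_i\setminus J$. There are $e^{o(N\lambda)}$ parts. On each part, the inequality extends to all $d\in I_i$ if we take $A_d=0$ and $B_d$ constant for the new indices. Each part is thus contained in a set of the form
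$$\{\|(x,u,v)\|_\infty\le C,\ \ \|4\Phi+A+B\|_\infty\le\epsilon\}.$$

For fixed $(x,v)$, the difference of two admissible values of $u$ satisfies $\|4\Phi+A\|_\infty\le2\epsilon$. By Fubini's theorem, the volume does not decrease if we delete $B$ and double both $\epsilon$ and the bound on $u$. The same argument in $x$, for fixed $(u,v)$, deletes $A$. Since $\Phi$ is real-trilinear, rescaling the variables bounds the resulting volume by $N^{CN}\mathcal V_m$.

The number of occupied cells is therefore at most
$$\delta^{-6N}e^{o(N\lambda)}N^{CN}\mathcal V_m\le e^{(4+o(1))N\lambda}.$$
With (14), this proves Proposition 1. ∎

## Appendix C. Proof of Proposition 2

We use the following case of [18, Theorem 1.2].

**Berndtsson's theorem.** *Let $\phi(\tau,\xi)$ be plurisubharmonic on $\mathbb C\times\mathbb C^D$, with $\phi(\tau,e^{j\theta}\xi)=\phi(\tau,\xi)$ for all real $\theta$. Then $-\log\int_{\mathbb C^D} e^{-\phi(\tau,\xi)}\,d\xi$ is subharmonic in $\tau$, or identically $-\infty$.*

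### 1) Real and complex volumes

In a fixed dimension, the comparison of the exponents of real and complex sublevel sets is known [20]. Here the dimension grows, so we must control the constants. The proof below uses a one-point version of the parametrization idea of Yomdin and Gromov [21].

**Lemma 2.** *Let $D\ge2$ and $D'\le D$. Let $\Psi:\mathbb R^D\to\mathbb R^{D'}$ be a polynomial map of degree at most three, with coefficients of modulus at most $D$. For $0<\epsilon<1$, put*
$$E=\{x\in[-1,1]^D:\|\Psi(x)\|_\infty\le\epsilon\},\qquad \hat E=\{z\in\mathbb C^D:\|z\|_\infty\le2,\ \|\Psi(z)\|_\infty\le2\epsilon\}.$$
*For every integer $r\ge1$ there is a constant $C_r$, depending only on $r$, such that*
$$\mathrm{vol}(E)^2\le D^{C_rD}\epsilon^{-2D/r}\,\mathrm{vol}(\hat E).$$

*Proof.* Assume $\mathrm{vol}(E)>0$. In this proof, constants depend only on $r$.

We construct sets $E=E_0\supset\dots\supset E_r$ and lists $\mathcal G_0\subset\dots\subset\mathcal G_r$ of real rational functions. Each member of $\mathcal G_l$ will be regular and of modulus at most one on $E_l$. The list $\mathcal G_0$ consists of the coordinates and the components of $\Psi/\epsilon$.

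Given $\mathcal G_l$, attach to each $x\in E_l$ the first $D$-tuple $p$ from $\mathcal G_l$ that maximizes the Jacobian $|\det p'(x)|$. This maximum is at least one. Some tuple $p^l$ is attached to a set $E_{l+1}$ of volume at least $|\mathcal G_l|^{-D}\mathrm{vol}(E_l)$. For $g\in\mathcal G_l$, write
$$dg=\sum_{a=1}^Dg_a\,dp^l_a.\tag{17}$$
By Cramer's rule and maximality, $|g_a|\le1$ on $E_{l+1}$. Adjoin all the functions $g_a$ to obtain $\mathcal G_{l+1}$.

Each step multiplies the size of the list by at most $D+1$. Write the functions over a common denominator that does not vanish on the current set. Cramer's rule shows that each step multiplies the maximal degree by at most $2D+1$. Thus all sizes and degrees are at most $D^C$, and $\mathrm{vol}(E_r)\ge D^{-CD}\mathrm{vol}(E)$.

The map $p^{r-1}$ is nonsingular on $E_r$ and sends it into $[-1,1]^D$. By Bézout's theorem, it takes each value there at most $D^{CD}$ times. The area formula then gives a point $x_0\in E_r$ with
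$$|\det(p^{r-1})'(x_0)|\le D^{CD}/\mathrm{vol}(E).\tag{18}$$

We next define a polynomial map $\zeta=x_0+\zeta_1+\dots+\zeta_r$ on $\mathbb C^D$, with $\zeta_l$ homogeneous of degree $l$. Let $\zeta_1$ be the inverse of $(p^{r-1})'(x_0)$. For $l=2,\dots,r$, choose $\zeta_l$ so that the Taylor term of degree $l$ of $p^{r-l}\circ\zeta$ vanishes. This is possible because that term equals $(p^{r-l})'(x_0)\zeta_l$ plus an expression in $\zeta_1,\dots,\zeta_{l-1}$, and the matrix is invertible.

We claim that, for $1\le l\le r$, $g\in\mathcal G_{r-l}$ and $\|t\|_\infty\le1$, the Taylor coefficients of $s\mapsto g(\zeta(st))$ up to order $l$ are at most $D^C$.

For $l=1$ this follows from (17). For $l\ge2$, the inductive hypothesis bounds the coefficients of order below $l$ of the compositions of $g$, $g_a$ and $p_a^{r-l}$ with $\zeta$, since all these functions belong to $\mathcal G_{r-l+1}$. The coefficient of order $l$ for $p_a^{r-l}$ is zero. Pulling back (17), at level $r-l$, and comparing coefficients of $s^{l-1}$ now bounds the coefficient of order $l$ for $g$. This proves the claim.

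For $l=r$, the claim shows that the coefficients of $\zeta(st)$ are at most $D^C$, and that those of $\Psi(\zeta(st))$ up to order $r$ are at most $D^C\epsilon$. The latter function is a polynomial in $s$ of degree at most $3r$. Its remaining coefficients are at most $D^C$. Hence $\zeta$ maps the polydisc of radius $\rho=D^{-C}\epsilon^{1/r}$ into $\hat E$, if this last constant $C$ is large enough.

By Bézout's theorem, $\zeta$ is at most $r^D$-to-one on its regular points. The area formula and the submean inequality for $|\det\zeta'|^2$ give
$$\mathrm{vol}(\hat E)\ge r^{-D}(\pi\rho^2)^D|\det\zeta'(0)|^2.$$
The lemma follows from (18). ∎

### 2) A Hankel integral

For $t\in\mathbb C^{2N-1}$, let $\mathsf H(t)=(t_{a+b})_{0\le a,b<N}$ and
$$\omega(t)=\det\big(I+\mathsf H(t)^\dagger\mathsf H(t)\big)^{-2}.$$

**Lemma 3.** *For $p>1$, we have $\int\omega^p\le(\pi/(p-1))^{2N-1}$.*

*Proof.* For $\tau\in\mathbb C$, let $\mathsf H_\tau(t)$ have entries $\tau^{(a-b)(a-b-1)/2}\,t_{a+b}$. The determinant $\det(I+\mathsf H_\tau^\dagger\mathsf H_\tau)$ is the sum of the squared moduli of all minors of $\mathsf H_\tau$, including the empty one. Its logarithm is therefore plurisubharmonic in $(\tau,t)$, and it is invariant under $t\mapsto e^{j\theta}t$. By Berndtsson's theorem,
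$$k(\tau)=-\log\int\det(I+\mathsf H_\tau^\dagger\mathsf H_\tau)^{-2p}\,dt$$
is subharmonic or identically $-\infty$.

We have the identity
$$\tfrac12(a-b)(a-b-1)=a^2+(b^2+b)-\tfrac12(a+b)(a+b+1).$$
For $|\tau|=1$, the powers of $\tau$ can thus be absorbed into phases of the rows, the columns and the variables. Hence $k$ is constant on the unit circle, and $k(0)\le k(1)$.

The matrix $\mathsf H_0$ has $t_0,t_2,\dots$ on its diagonal, $t_1,t_3,\dots$ on its subdiagonal, and zeros elsewhere. Its minors with equal row and column sets give
$$\det(I+\mathsf H_0^\dagger\mathsf H_0)\ge\prod_a(1+|t_{2a}|^2).$$
Its minors with column set $S$ and row set $S+1$ are also triangular, and give the same bound with odd indices. Multiplying the two bounds yields
$$e^{-k(1)}\le e^{-k(0)}\le\Big(\int_{\mathbb C}(1+|s|^2)^{-p}\,ds\Big)^{2N-1}=\Big(\frac{\pi}{p-1}\Big)^{2N-1}.\qquad∎$$

### 3) The complexified channel

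Write $\beta=\beta_2$ and $\mathcal K(s)=j\gamma\int_0^Le^{-\alpha z+jsz}dz$. By (4),
$$\Phi_d=\sum_{a+b-c=d}\mathcal K(\beta\theta_{abc})\,x_a(u_b\bar v_c+v_b\bar u_c),$$
where $a,d\in I_i$ and $b,c\in I_k$. The numbers $\theta_{abc}=2\pi^2(a^2+b^2-c^2-d^2)/T^2$ are bounded uniformly in $m$.

Replace the conjugates by independent variables, and let $\xi=(x,\tilde x,u,\tilde u,v,\tilde v)\in\mathbb C^{6N}$. Define $\Psi_\beta(\xi)\in\mathbb C^{2N}$ to have the components
$$\sum\mathcal K(\beta\theta_{abc})\,x_a(u_b\tilde v_c+v_b\tilde u_c),\qquad -\sum\mathcal K(-\beta\theta_{abc})\,\tilde x_a(\tilde u_bv_c+\tilde v_bu_c),$$
for $d\in I_i$, with the same summation range. This map is holomorphic in $(\beta,\xi)$ and homogeneous of degree three in $\xi$. For a standard complex Gaussian vector $\xi$, put
$$\mathcal I_m(\beta)=\mathbb E\exp\big(-\|\Psi_\beta(\xi)\|^2/\delta_m^2\big).$$

For real $\beta$, the map $\Psi_\beta$ is the holomorphic extension of $(\mathrm{Re}\,\Phi,\mathrm{Im}\,\Phi)$, written in the coordinates $(s+js',s-js')$ for each pair $(s,s')$ of real and imaginary parts. Apply Lemma 2 with $D=6N$ and $\epsilon=\delta_m$. On $\hat E$, both $\|\xi\|^2$ and $\|\Psi_\beta\|^2/\delta_m^2$ are $O(N)$, so $\mathrm{vol}(\hat E)\le C^N\mathcal I_m(\beta)$. Therefore, for large $m$,
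$$\mathcal V_m^2\le N^{C_rN}\delta_m^{-12N/r}\,\mathcal I_m(\beta).$$
Since $r$ is arbitrary and $\log N=o(m^4)$, Proposition 2 holds for every real $\beta$ such that
$$\liminf_{m\to\infty}\frac{-\log\mathcal I_m(\beta)}{Nm^4}\ge4.\tag{19}$$
We define $\mathcal E$ as the Borel set of real $\beta$ for which (19) fails for some ordered pair of users.

### 4) Zero dispersion

For $|e|<N$, put $t_e=\sum_{b-c=e}(u_b\tilde v_c+v_b\tilde u_c)$. At $\beta=0$, the two halves of $\Psi_0$ apply the Toeplitz matrix $\mathcal K(0)(t_{d-a})$ to $x$ and its negative transpose to $\tilde x$. Reversing the columns of a Toeplitz matrix gives a Hankel matrix. Integrating over $x$ and $\tilde x$ thus gives
$$\mathcal I_m(0)=\mathbb E\,\omega\big(\mathcal K(0)t/\delta_m\big),\qquad \mathcal K(0)\ne0.$$
The same Gaussian integration, applied to the independent pairs $(u,\tilde v)$ and $(v,\tilde u)$, gives the characteristic function of $t$:
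$$\mathbb E\exp\Big(2j\,\mathrm{Re}\sum_es_et_e\Big)=\omega(s).$$

Let $1<p\le2$, with conjugate exponent $p'$. By the Hausdorff–Young inequality, $t$ has a density of $L^{p'}$ norm at most $C^N\|\omega\|_p$. Hölder's inequality now yields
$$\mathcal I_m(0)\le C^N\delta_m^{(4N-2)/p}\|\omega\|_p^2.$$
Take $p=1+m^{-4}$, and use Lemma 3 and $m^4\le N$. We obtain
$$\tfrac1N\log\mathcal I_m(0)\le-4m^4+C\log m.\tag{20}$$
In particular, $0\notin\mathcal E$.

### 5) Other dispersion values

The weight $\|\xi\|^2+\|\Psi_\beta(\xi)\|^2/\delta_m^2$ satisfies the hypotheses of Berndtsson's theorem. Hence $\log\mathcal I_m$ is superharmonic on $\mathbb C$.

Write $\Psi_\beta=\mathsf M\,(x,\tilde x)$, where the $2N\times2N$ matrix $\mathsf M$ depends on the other variables. Fix $R>0$. For $|\beta|<R$, we have $\mathbb E\|\mathsf M\|_F^2\le C_RN^3$. Gaussian integration and Jensen's inequality give
$$-\log\mathcal I_m(\beta)\le\mathbb E\log\det(I+\mathsf M^\dagger\mathsf M/\delta_m^2)\le N(4m^4+C_R\log m).$$
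Thus
$$\mathcal D_m(\beta)=4m^4+C_R\log m+\tfrac1N\log\mathcal I_m(\beta)$$
is nonnegative and superharmonic on the disc $|\beta|<R$. By (20), $\mathcal D_m(0)=O(\log m)$.

Let $\mu$ be a probability measure on $[-R/2,R/2]$ that gives mass at most $Cs^a$ to each interval of length $s$, for some $a>0$. Every nonnegative superharmonic function $\mathcal D$ on the disc satisfies
$$\int\mathcal D\,d\mu\le C_\mu\mathcal D(0).\tag{21}$$
Indeed, by the Riesz decomposition it suffices to check this for positive harmonic functions and for Green functions. Harnack's inequality handles the harmonic functions and the Green functions with pole in $|z|>3R/4$. For the other poles, the value at zero is at least $\log(4/3)$. The integral is then uniformly bounded, because $\mu$ has a bounded logarithmic potential.

By (21), $\sum_mm^{-4}\int\mathcal D_m\,d\mu<\infty$. Hence $\mathcal D_m/m^4\to0$ for $\mu$-almost every $\beta$, and so $\mu(\mathcal E)=0$. By Frostman's lemma, a Borel set of positive Hausdorff dimension supports such a measure for some $R$. Therefore $\mathcal E$ has dimension zero. ∎

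## Appendix D. Proof of Theorem 2

The converse in (a) follows from (5) and (7) with $\Delta=0$. The converse in (b) follows from (5), and from (6) averaged over all pairs.

For achievability, we return to the original scaling. Choose powers $Q_i\le P_i$ such that
$$Q_iQ_k^2\le\sigma^2\quad\text{for } i\ne k,\ \text{ and also for } i=k \text{ if } \Omega<2.\tag{22}$$
We show that the rates $(\log(Q_i/\sigma^2)-C)^+$ are achievable, for every $\beta_2$.

We first check that the peak constraint leaves enough volume. Let $X_i$ be a standard complex Gaussian vector. The real and imaginary parts of the samples $x_i(l/2)$, $l\in\mathbb Z$, have variances $s_a\le\frac12$ with $\sum_as_a=2n$. Šidák's inequality [24] states that $\Pr(|g_a|\le1\text{ for all }a)\ge\prod_a\Pr(|g_a|\le1)$ for centered jointly Gaussian variables. With Chebyshev's inequality, all these parts therefore lie in $[-1,1]$ with probability at least
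$$\prod_a(1-s_a)\ge e^{-4n}.$$
On this event $\|x_i\|_\infty\le C$, since twofold oversampling allows an integrable interpolation kernel. The Gaussian density is at most one. After rescaling, the set $\{X_i:\|x_i\|_\infty^2\le Q_i\}$ thus has volume at least $(cQ_i)^n$. Its elements satisfy (1).

A ball of radius $\rho\sqrt n$ in $\mathbb C^n$ has volume at most $(\pi e\rho^2)^n$. A maximal $\rho\sqrt n$-separated subset of the above set therefore has at least $(cQ_i/\rho^2)^n$ elements. We use it as the codebook of user $i$.

Next, expand $F(x)=\sum_{a,b,c}\Gamma(x_a,x_b,x_c)$. If $a,b,c$ are not all equal, then (22) gives $Q_aQ_bQ_c\le\sigma^2$, and by (8) the term has norm at most $C\sigma\sqrt n$. A term $F(x_k)$ with $k\ne i$ obeys the same bound if $\Omega<2$, and is removed by $\Pi_i$ if $\Omega\ge2$. The remainder in Lemma 1 has norm at most $C\hat P^{5/2}\sqrt n\le C\sigma\sqrt n$. Hence, for all messages,
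$$Y_i=\mathcal A_i(X_i)+E_i+Z_i,\qquad\|E_i\|\le C_1\sigma\sqrt n,$$
where $\mathcal A_i(X_i)$ consists of the samples of $x_i+\Pi_iF(x_i)$.

By (8), $\|F(x_i)-F(x_i')\|_2\le C\hat P\|X_i-X_i'\|$. For small $\sigma$, the map $\mathcal A_i$ therefore reduces distances between codewords by at most a factor of two. Take $\rho=4(C_1+3)\sigma$. Minimum-distance decoding among the points $\mathcal A_i(X_i)$ is then correct whenever $\|Z_i\|\le2\sigma\sqrt n$, an event whose probability tends to one. This achieves the stated rates.

For (a), given $R\in\mathcal R$, take $Q_i=\sigma^2e^{R_i}$ if $R_i>0$, and $Q_i=0$ otherwise. Then $Q_i\le P_i$, and $Q_iQ_k^2\le\sigma^6e^{2\Lambda}=\sigma^2$ for $i\ne k$. For (b), take $Q_i=\min(P,\sigma^{2/3})$ for every user. ∎
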